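# Time-Space Tradeoffs for Finding Planted Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Mardia, Asi and Chandrasekher showed that a clique of size $k\ge C\sqrt{n\log n}$ planted in $G(n,\frac12)$ can be recovered in sublinear time $\widetilde O((n/k)^3+n)$. Their method finds $\Theta(\log n)$ clique vertices and completes the clique from them. Storing these vertices takes $\Theta(\log^2 n)$ bits. We consider two questions.

1. *Is this much memory necessary?*
2. *How fast can the clique be recovered with less?*

Let $\log^2 n\le k\le n^{1-\varepsilon}$. We prove unconditionally that recovery with $o(\log^2 n)$ bits of working memory takes time $n^{2-o(1)}/k$. The algorithm may be adaptive, randomized and non-uniform, and may reread its input freely. For $k\ge n^{1/2+\varepsilon}$, this shows that the running time above requires $\Omega(\log^2 n)$ bits.

Assuming the non-uniform *Planted Clique Conjecture* at every constant edge density, we show that recovery in space $O(\log n)$ takes time $n^{3-o(1)}/k^2$. This is tight for $k\ge C\sqrt{n\log n}$, and it rules out truly sublinear time in logarithmic space for $k\le n^{1/2+o(1)}$. The conjecture at density $\frac12$ alone gives $n^{5/2-o(1)}/k^{3/2}$. Under quasipolynomial versions of these assumptions, both bounds extend to space $o(\log^2 n)$.

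## 1 Introduction

In the planted clique problem, $k$ random vertices of $G(n,\frac12)$ are made into a clique, and the task is to find them. Mardia, Asi and Chandrasekher [MAC20] observed that for $k\ge C\sqrt{n\log n}$ this can be done without reading most of the graph. An estimate of the degree decides in time $\widetilde O(n^2/k^2)$ whether a given vertex is in the clique. Testing every vertex would take time $\widetilde O(n^3/k^2)$, which is no better than linear when $k$ is near $\sqrt n$. Their algorithms instead stop once they hold about $\log n$ clique vertices, and obtain the rest as common neighbours. This *clique completion* step reduces the time to $\widetilde O((n/k)^3+n)$.

Both ingredients can be examined for optimality. The lower bounds of [MAC20, MVW24] concern the cost of seeing any evidence of the clique. We study the completion step, whose cost is memory. Testing every vertex needs $O(\log n)$ bits, whereas the vertices used for completion occupy $\Theta(\log^2 n)$ bits.

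1. *Can the running time of [MAC20] be achieved with less memory?*
2. *If not, can an algorithm with less memory do better than testing every vertex?*

For cliques of polynomial size above $\sqrt n$, we answer the first question negatively with no assumptions. We answer the second negatively under forms of the *Planted Clique Conjecture*.

### 1.1 Our Contribution

**Algorithms:**

For $k\ge C\sqrt{n\log n}$ and $0\le t\le\log(n/k)$, Theorem 3 recovers the clique in space $O((t+1)\log n)$ and time
$$\widetilde O\left(n+(n/k)^3+4^{-t}n^3/k^2\right).$$
This is a simple interpolation between degree testing and clique completion. We include it as the benchmark for the lower bounds.

**Impossibility Results:**

Fix $\varepsilon>0$ and let $\log^2 n\le k\le n^{1-\varepsilon}$. Theorems 1 and 2 give the following lower bounds for recovery with success probability $\frac12$. Here ${\sf PC}(q)$ is the non-uniform *Planted Clique Conjecture* at edge density $q$.

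| Space | Assumption | Time | At $k=\widetilde\Theta(\sqrt n)$ |
|---|---|---|---|
| $o(\log^2 n)$ | none | $n^{2-o(1)}/k$ | $n^{3/2-o(1)}$ |
| $O(\log n)$ | ${\sf PC}(\frac12)$ | $n^{5/2-o(1)}/k^{3/2}$ | $n^{7/4-o(1)}$ |
| $O(\log n)$ | ${\sf PC}(q)$ for all constant $q$ | $n^{3-o(1)}/k^2$ | $n^{2-o(1)}$ |

The last two rows extend to space $o(\log^2 n)$ under the quasipolynomial versions of their assumptions. Memory is the only restriction on the algorithm. The bounds even hold for printing a list of $n(k/n)^{\delta}$ vertices that contains half of the clique, for any constant $0<\delta<1$. We note three consequences.

- For $n^{1/2+\varepsilon}\le k\le n^{1-\varepsilon}$, the memory needed to achieve the running time of [MAC20] is $\Theta(\log^2 n)$. This is unconditional.
- For $k\ge C\sqrt{n\log n}$, the last row matches Theorem 3 with $t=0$. Its extension to space $o(\log^2 n)$ cannot be pushed further, since any constant multiple of $\log^2 n$ bits gives a polynomial speedup.
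- The first open problem of [MAC20] asks whether cliques of size $o(\sqrt{n\log n})$ can be recovered in time $O(n^{2-\delta})$. The last row gives a conditional negative answer in small space. In that setting the answer stays negative for all $k\le n^{1/2+o(1)}$.

These results do not give new lower bounds for detection or for algorithms with unrestricted memory.

### 1.2 Open problems

1. With $S$ bits of memory, Theorem 3 saves a factor $2^{\Theta(S/\log n)}$, while the bound of Theorem 1 degrades by $2^{O(\sqrt S)}$.

   > *What is the right dependence on $S$ between $\log n$ and $\log^2 n$?*

2. Density $2^{-c}$ gives the lower bound $k(n/k)^{3-1/(c+1)-o(1)}$, so our tight bound uses every $c$.

   > *Does ${\sf PC}(\frac12)$ alone imply the bound $n^{3-o(1)}/k^2$ in logarithmic space?*

## 2 Related work

The problem goes back to Jerrum [Jer92] and Kučera [Kuč95]. Degrees identify cliques of size $C\sqrt{n\log n}$ [Kuč95], and spectral methods reach $\Omega(\sqrt n)$ [AKS98]. Clique completion appears in [DGP14] and was made to run in sublinear time in [MAC20].

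Rácz and Schiffer [RS20] showed that recovery takes $\widetilde\Theta(n^2/k^2+n)$ queries when computation is free. Detection of other planted subgraphs by queries is studied in [HMP21, Hul26]. For detecting cliques, a lower bound of $(n/k)^{3-o(1)}$ is known for non-adaptive rectangular algorithms under the *Planted Clique Conjecture* [MAC20], and for non-adaptive low-degree polynomials [MVW24]. Theorem 2 treats adaptive algorithms and gains a further factor of $k$, by using the length of the output and the bound on memory.

Mardia [Mar21] studied the space complexity of recovery. He showed that $O(\log n)$ bits suffice when $k/\sqrt n$ exceeds any fixed iterated logarithm, and that $O(\log n\log^* n)$ bits suffice for $k=\Omega(\sqrt n)$. So small-space recovery is possible below $\sqrt{n\log n}$ as well, and our bounds limit its speed. Memory lower bounds for detecting planted cliques and bicliques are known in streaming models [RWYZ21, GHPS26], where the input is read in a limited number of passes. We know of no earlier time-space lower bound for planted clique with unrestricted access to the input.

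We borrow several ideas. Cutting a computation into short blocks and taking a union bound over their starting states is the method of Borodin and Cook [BC82]. Giving each vertex a random parent in a smaller planted clique instance is due to Hajek, Wu and Xu [HWX15], who also use the conjecture at all constant densities. Splitting one sparse instance into several denser ones is the graph cloning of [BBH18]. Lemma 4.3 follows the amplification by random induced subgraphs of Hirahara and Shimizu [HS24] and the analysis through vertex noise and hypercontractivity of Nagda and Raghavendra [NR25]. We prove the form that we need.

## 3 Our techniques

Throughout, $K$ is the planted clique, $p=k/n$ and $L=n/k$.

### 3.1 Algorithms

Suppose we have stored $t$ clique vertices, which we call seeds. Only a $2^{-t}$ fraction of the vertices are adjacent to all of them, so only these need a degree test. The clique is also $2^t$ times denser among these common neighbours, which makes each test $2^t$ times cheaper. At $t=\log L$ the tests cost almost nothing, and the procedure becomes clique completion. Details are in Section 6.

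### 3.2 Impossibility results

We model an algorithm with $S\ge\log n$ bits of memory as a branching program with at most $2^S$ nodes (Section 5.1). Each node queries a pair of vertices, prints a vertex, or halts.

We say that a program **$(T,R)$-covers** the clique if the following has probability at least $\frac12$ over ${\sf G}(n,\frac12,k)$: it halts after at most $T$ queries and $R$ prints, and it has printed at least $k/2$ distinct vertices of $K$. A recovery algorithm with running time $T$ gives a program that $(T,k)$-covers.

An **$(h,\ell)$-block** is the computation that starts at some node and runs until it has made $h$ queries, printed $\ell$ times, or halted. When analysing a block we skip its repeated queries, whose answers are already known. We analyse blocks on $\hat{\sf G}(n,\frac12,p)$, where each vertex joins $K$ independently with probability $p$.

**Lemma 3.1.** *Suppose that every $(h,\ell)$-block, run on $\hat{\sf G}(n,\frac12,p)$, prints $2j$ or more distinct clique vertices with probability at most $2^{-4S}$. If the program $(T,R)$-covers the clique, then*
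$$k/2\le 2j\,(T/h+R/\ell+1).$$

*Proof.* There are at most $2^S$ blocks. By Fact 4.1, the probability over ${\sf G}(n,\frac12,k)$ that some block prints $2j$ distinct clique vertices is at most $(n+1)2^{-3S}<\frac12$. So there is an instance on which no block does this and the program succeeds. The run on that instance splits into at most $T/h+R/\ell+1$ blocks. ∎

To bound what a block can print, we let an observer who knows $K$ watch it. The observer keeps a set of *revealed* vertices, initially empty. At prescribed moments it *probes* a set of one or two vertices. A probe is a **hit** if the set lies in $K$ and contains no revealed vertex. The vertices of a hit become revealed. The observer does not affect the block.

Every printed vertex will be probed. Hence a block that prints $2j$ distinct clique vertices causes at least $j$ hits.

#### 3.2.1 An unconditional $n^{2-o(1)}/k$ lower bound

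A block with far fewer than $L^2$ queries is unlikely to query any pair inside $K$. If it does so by luck, it gains little, because knowing one clique vertex at most doubles the odds of any other. The next lemma makes this precise.

**Lemma 3.2.** *Let $p\le\frac12$. Suppose the observer probes every printed vertex, and probes every pair just before it is queried. An $(h,\ell)$-block on $\hat{\sf G}(n,\frac12,p)$ causes $j$ or more hits with probability at most*
$$\left(16^jp^2h+4^jp\,\ell\right)^j.$$

*Proof.* Condition on all answers and probe outcomes up to a moment with fewer than $j$ hits. The revealed set $U$ has $|U|\le 2j-2$.

Call $Y\subseteq[n]\setminus U$ *admissible* if $K=U\cup Y$ is consistent with the probe outcomes. Beyond $U\subseteq K$, these outcomes only say that certain sets are not contained in $K$. So subsets of admissible sets are admissible. Also, no queried pair lies inside an admissible set, since its probe would have been a hit.

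For $v\notin U$, let
$$w_v=\prod_{u\in U:\ uv\text{ queried}}2\cdot\mathbb 1[uv\text{ is an edge}]\ \le\ 2^{|U|}.$$
By Bayes' rule, the conditional probability that $K=U\cup Y$ is proportional to
$$\mathbb 1[Y\text{ admissible}]\prod_{v\in Y}\frac{p\,w_v}{1-p}.$$
Let $A$ be disjoint from $U$. Comparing each $Y\supseteq A$ with $Y\setminus A$ shows that $A\subseteq K$ has conditional probability at most $(2^{|U|+1}p)^{|A|}\le(4^jp)^{|A|}$.

There are at most $h$ probes of pairs and $\ell$ probes of single vertices. So from any history with fewer than $j$ hits, another hit occurs with probability at most $16^jp^2h+4^jp\ell$. Apply this $j$ times. ∎

**Theorem 1.** *Let $n$ be large enough, $k\ge\log^2 n$ and $S\ge\log n$. If a program with space $S$ $(T,R)$-covers the clique, then*
$$R+\frac kn\,T\ \ge\ n\,2^{-11\sqrt S}.$$
*In particular, if $k\le n^{1-\varepsilon}$ and $S=o(\log^2 n)$, recovery takes time $n^{2-o(1)}/k$.*

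*Proof.* Set $j=\lceil2\sqrt S\rceil$. If $S>\log^2 n$ or $L\le2^{3j+2}$, the claim follows from $R\ge k/2$. Otherwise $k\ge8j$, and we set
$$h=\lfloor L^2\,2^{-5j-1}\rfloor,\qquad \ell=\lfloor L\,2^{-3j-1}\rfloor .$$
Both are positive. Lemma 3.2 bounds the probability of $j$ hits by $2^{-j^2}\le2^{-4S}$. Lemma 3.1 then gives
$$\frac k{8j}\le\frac Th+\frac R\ell\le2^{5j+2}\,p\,(pT+R).$$
Hence $pT+R\ge n/(j2^{5j+5})\ge n2^{-11\sqrt S}$. For the last statement take $R=k$. ∎

**Remark 3.1.** A polynomial improvement of Theorem 1 meets the obstacle that [MAC20] identified for detection. Let $m=\lceil L\log^2 n\rceil$. Suppose a small-space program recovers the clique in $\hat{\sf G}(m,\frac12,p)$ with $m^{2+o(1)}$ queries and error $n^{-3}$. Running it on $\lceil n/m\rceil$ groups of vertices covers $K$ in time $n^{2+o(1)}/k$. So an improvement would give a polynomially superlinear lower bound for a problem with polylogarithmically many output bits. The known branching program bounds for such problems are only slightly superlinear [BSSV03]. We therefore turn to hardness assumptions.

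#### 3.2.2 A tight $n^{3-o(1)}/k^2$ lower bound from the Planted Clique Conjecture at all constant densities

**Intuition:** We would like to lengthen the blocks from $L^2$ to nearly $L^3$ queries. A block is a small circuit, so we try to answer its queries from a hard instance on fewer than $L^2$ vertices. There are three difficulties.

First, many vertices must share one parent in the hard instance, and the hard instance has only a few bits for each pair of parents. This is harmless as long as the block queries few pairs inside $K$.

Second, the starting node may name some clique vertices, and the block can then query many pairs inside $K$. We let the observer reveal such vertices. We guess the revealed set in advance and generate its rows ourselves.

Third, Lemma 3.1 needs control of events with probability $2^{-\Theta(S)}$, whereas the conjecture concerns constant advantage. Lemma 4.3 closes this gap.

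**Theorem 2.** *Fix an integer $c\ge1$ and constants $\varepsilon>0$ and $0<\delta\le\frac12$. Put $\beta=3-\frac1{c+1}$. Let $\log^2 n\le k\le n^{1-\varepsilon}$ and $\log n\le S=o(\log^2 n)$, and let $n$ be large enough.*

*Suppose a program with space $S$ $(kL^{\beta-\delta},\,nL^{-\delta})$-covers the clique. Then there are $N\in[L,L^2]$ and $\kappa\le N^{1/2-\delta/100}$ such that a randomized circuit of size $2^{O(S)}$ distinguishes ${\sf G}(N,2^{-c})$ from ${\sf G}(N,2^{-c},\kappa)$ with advantage at least $\frac12$.*

*Proof.* The blocks and the observer use the parameters
$$h=\lceil L^{\beta-\delta/2}\rceil,\qquad \ell=\lceil L^{1-\delta/2}\rceil,\qquad j=\left\lceil\frac{50S}{\varepsilon\delta\log n}\right\rceil,$$
$$D=\lceil L^{\beta-1-\delta/4}\rceil,\qquad \rho=L^{2-\beta+\delta/4},\qquad M=\lceil\rho^{-1}\log^4 n\rceil .$$
The hard instance uses
$$k_0=\lceil L^{1-\delta/8}\rceil,\quad N_0=k_0\lfloor L/4^j\rfloor,\quad B=\lceil L^{\delta/16}\rceil,\quad N=BN_0,\quad \kappa=Bk_0 .$$
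Since $L\ge n^\varepsilon$ and $j=o(\log n)$, we have $2^j=L^{o(1)}$. Thus $L\le N\le L^2$ and $\kappa^2/N=L^{-\delta/16+o(1)}$, which gives $\kappa\le N^{1/2-\delta/100}$. Also $n^{2j}=2^{O(S)}$.

Suppose the required circuit does not exist. Fix an $(h,\ell)$-block. We show that on $\hat{\sf G}(n,\frac12,p)$ it causes $j$ hits with probability at most $2^{-4S}$.

**Step 1: the probes.** The observer probes every printed vertex. It also probes a vertex right after the $D$-th query containing that vertex is answered. Finally, it *marks* each query independently with probability $\rho$, and probes a marked pair just before the answer is given. Simultaneous probes are made in a fixed order.

Which sets are probed depends only on the answers and the marks. Give a probe of $A$ the weight $p^{|A|}$. On any input and from any moment on, the expected total weight of the remaining probes is at most
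$$\Lambda:=p\,(\ell+2h/D)+p^2\rho h\le8L^{-\delta/4}. \tag{3.1}$$

A *pattern* of length $i$ is a sequence $\mathbf u=(A_1,\dots,A_i)$ of disjoint sets of size one or two. We write $U$ for its union. There are at most $n^{2i}$ patterns of length $i$.

Let $E_{\mathbf u}$ be the event that $A_1,\dots,A_i$ are probed in this order, each at a moment when each of its vertices has been in at most $D$ answered queries. Other probes may come in between. This event does not refer to $K$. If the first $i$ hits are $\mathbf u$, then $E_{\mathbf u}$ holds, because a clique vertex is revealed no later than right after its $D$-th query.

Call a query *risky* if both endpoints are in $K$ and unrevealed when the block selects it. For $\mathbf u$ of length $j$, let $\mathcal G_{\mathbf u}$ be the event that the first $j$ hits are $\mathbf u$ and at most $M$ risky queries are answered before the $j$-th hit.

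Every marked risky query is a hit. So if there are $j$ hits but no $\mathcal G_{\mathbf u}$ holds, then fewer than $j$ of the first $M$ risky queries were marked. Since $M\rho\ge\log^4 n$, a Chernoff bound gives
$$\mathbb P(\text{at least } j\text{ hits})\le e^{-(\log^4 n)/8}+\sum_{\mathbf u}p^{|U|}\,\mathbb P(\mathcal G_{\mathbf u}\mid U\subseteq K), \tag{3.2}$$
where the sum is over patterns of length $j$.

**Step 2: simulating the block.** For $U\subseteq[n]$, let $\mathbb W_U$ be the following distribution on graphs.

- All pairs inside $U$ are edges.
- Independently, each $v\notin U$ is joined to all of $U$ with probability $p$, and otherwise gets uniformly random adjacencies to $U$.
- Pairs disjoint from $U$ are independent fair coins.

Fix a pattern $\mathbf u$ of length $j$. We define a test $f_{\mathbf u}$ whose input is a *$c$-fold graph* $X$ on $N_0$ vertices. This means that each pair carries $c$ bits. In the null case all bits are uniform. In the planted case, the bits of all pairs inside a random $k_0$-set $K_0$ are set to $1$.

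Put $\pi=p+(1-p)2^{-|U|}$ and $p_0=k_0/N_0$. Since $|U|\le2j$, we have $p_0\ge4^jp\ge p/\pi$. The test does the following.

1. Draw all pairs that meet $U$ as in $\mathbb W_U$.
2. Declare each common neighbour of $U$ outside $U$ *live*, independently with probability $p/(\pi p_0)$. Give each live vertex an independent uniform parent in $[N_0]$.
3. Run the block with fresh marks. Answer queries that meet $U$ from item 1. Answer a query on two live vertices with distinct parents by the next unused bit of $X$ at the pair of parents, if one remains. Answer every other query by a fresh fair coin.
4. Accept if $E_{\mathbf u}$ occurs.

This is a randomized circuit of size $2^{O(S)}$. Let $\mu_0(\mathbf u)$ and $\mu_1(\mathbf u)$ be its acceptance probabilities in the null and planted cases. We claim that
$$\mu_0(\mathbf u)=\mathbb W_U(E_{\mathbf u}),\qquad \mu_1(\mathbf u)\ge\tfrac12\,\mathbb P(\mathcal G_{\mathbf u}\mid U\subseteq K). \tag{3.3}$$
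In the null case every query disjoint from $U$ receives a fresh uniform bit. This proves the first part.

In the planted case, define $K$ to be $U$ together with the live vertices whose parents lie in $K_0$. Each $v\notin U$ is in $K$ independently, with probability $\pi\cdot\frac p{\pi p_0}\cdot p_0=p$. Given $v\notin K$, its adjacencies to $U$ are uniform, because $\pi-p=(1-p)2^{-|U|}$.

Call a query an *overflow* if it lies inside $K\setminus U$ and item 3 answers it by a coin. Consider the *ideal run*, in which overflows are answered by $1$ instead. In this run every query inside $K$ is answered by $1$, and every other query disjoint from $U$ receives a fresh uniform bit. This is true whatever the parents are, and it has two consequences.

- The set $K$, the answers and the marks have the same joint law as on $\hat{\sf G}(n,\frac12,p)$ conditioned on $U\subseteq K$.
- Given all of these and $K_0$, the parents of the vertices in $K\setminus U$ are still independent and uniform in $K_0$.

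Suppose $\mathcal G_{\mathbf u}$ holds in the ideal run. Every query inside $K\setminus U$ before the $j$-th hit is risky, so there are at most $M$ such queries. An overflow among them requires one of the following:

- a query whose two endpoints have the same parent;
- two disjoint queries with the same pair of parents;
- $c+1$ queries at a common vertex whose other endpoints all have the same parent.

To see this, suppose the first case fails. Then an overflow needs $c+1$ queries with the same pair of parents. If no two are disjoint, they form a star or a triangle, and a triangle would force the first case.

The conditional probability of an overflow is therefore at most
$$\frac M{k_0}+\frac{M^2}{k_0^2}+\frac{M^{c+1}}{k_0^{\,c}}=o(1),$$
using $M=L^{c/(c+1)-\delta/4+o(1)}$ and $k_0\ge L^{1-\delta/8}$. Without an overflow, the actual run agrees with the ideal run up to the $j$-th hit, and the test accepts. This proves (3.3).

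**Step 3: the null case.** Let
$$Z_i=\sum_{\mathbf u\text{ of length }i}p^{|U|}\,\mathbb W_U(E_{\mathbf u}),\qquad Z_0=1 .$$
Take $i\le j$, and write $\mathbf u=(\mathbf u',A_i)$ and $U'=U\setminus A_i$.

The event $E_{\mathbf u}$ can be decided with at most $D$ queries at each vertex of $A_i$. Indeed, run the block, accept when the event is completed, and reject before exceeding that limit. We have $D(4^jp)^2\le L^{-\delta/4}$, so Lemma 7.1 applies. Using it once for each vertex of $A_i$ gives
$$\mathbb W_U(E_{\mathbf u})\le16^j\left(\mathbb W_{U'}(E_{\mathbf u})+\xi\right),\qquad \xi=\exp(-L^{\delta/4}/8).$$
The measure $\mathbb W_{U'}$ does not depend on $A_i$. Applying (3.1) from the first moment at which $E_{\mathbf u'}$ is completed, we get
$$\sum_{A_i}p^{|A_i|}\,\mathbb W_{U'}\big(E_{(\mathbf u',A_i)}\big)\le\Lambda\,\mathbb W_{U'}(E_{\mathbf u'}).$$
Hence $Z_i\le16^j(\Lambda Z_{i-1}+n^{2j}\xi)$. Now $16^j\Lambda\le L^{-\delta/5}$ and $\xi=\exp(-n^{\Omega(1)})$. By the choice of $j$,
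$$Z_j\le L^{-\delta j/5}+j\,16^jn^{2j}\xi\le2\cdot2^{-10S}. \tag{3.4}$$

**Step 4: conclusion.** Choose a constant $C$ such that every $f_{\mathbf u}$ has size at most $2^{CS}$ and $n^{2j}2^{-CS}\le2^{-10S}$. We assumed that no distinguisher exists, so Lemma 4.3 gives
$$\mu_1(\mathbf u)\le100(N+1)^2\mu_0(\mathbf u)+2^{-CS}\quad\text{for every }\mathbf u .$$
Combine this with (3.2), (3.3), (3.4) and $N\le2^{2S}$:
$$\mathbb P(\text{at least } j\text{ hits})\le e^{-(\log^4 n)/8}+200(N+1)^2Z_j+2\cdot2^{-10S}\le2^{-4S}.$$
This holds for every block. Lemma 3.1 now gives $k/2\le2j(2kL^{-\delta/2}+1)$. That is false for large $n$, since $j=o(\log n)$ and $k\ge\log^2 n$. ∎

**Corollary 3.3.** *Let $\log^2 n\le k\le n^{1-\varepsilon}$, and consider recovery with success probability at least $\frac12$ in space $O(\log n)$.*

1. *If ${\sf PC}(\frac12)$ holds, it takes time $n^{5/2-o(1)}/k^{3/2}$.*
2. *If ${\sf PC}(2^{-c})$ holds for every integer $c\ge1$, it takes time $n^{3-o(1)}/k^2$.*

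*Under the corresponding cases of Conjecture 5.2, the same bounds hold in space $o(\log^2 n)$.*

*Proof.* Fix $c$ and $\delta$. A recovery algorithm prints $k\le nL^{-\delta}$ vertices. Suppose its time is at most $kL^{\beta-\delta}$ for infinitely many $n$. Theorem 2 gives distinguishers for infinitely many $N$, with $N\ge n^\varepsilon$. Their size is $N^{O(1)}$ if $S=O(\log n)$, and $N^{o(\log N)}$ if $S=o(\log^2 n)$. This contradicts the relevant conjecture at density $2^{-c}$. Let $\delta$ tend to zero, with $c=1$ for the first claim and $c$ arbitrarily large for the second. ∎

## 4 On the relationship between the variants of the problem

The proofs above move between fixed and random clique sizes, between edge densities, and between small and constant probabilities. We justify these moves here.

**Fact 4.1.** *The probability of any event under ${\sf G}(n,\frac12,k)$ is at most $n+1$ times its probability under $\hat{\sf G}(n,\frac12,k/n)$.*

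Indeed, the first law is the second conditioned on $|K|=k$, and a binomial variable with integer mean has its mode at the mean. All our lower bounds therefore hold when the algorithm knows $k$ exactly.

**Fact 4.2** (cloning, as in [BBH18]). *A null or planted graph of density $2^{-c}$ can be turned in polynomial time into a null or planted $c$-fold graph with the same planted set.*

Give each edge the all-ones string, and give each non-edge a uniformly random one of the other $2^c-1$ strings.

**Lemma 4.3.** *Fix $c$ and $C$, and let $\log n\le S=o(\log^2 n)$. Let $k_0\le N_0$ and $B$ be positive integers that are at most polynomial in $n$, with $B\ge n^{\Omega(1)}$. Put $N=BN_0$.*

*Let $f$ be a randomized circuit of size at most $2^{CS}$ on $c$-fold graphs with $N_0$ vertices. Suppose it accepts with probability $\mu_0$ in the null case and $\mu_1$ when a $k_0$-set is planted, where*
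$$\mu_1>100(N+1)^2\mu_0+2^{-CS}.$$
*Then, for large $n$, a randomized circuit of size $2^{O(S)}$ distinguishes ${\sf G}(N,2^{-c})$ from ${\sf G}(N,2^{-c},Bk_0)$ with advantage at least $\frac12$.*

*Proof.* By permuting its input at random, we may assume that the acceptance probability of $f$ is invariant under relabelling vertices. By Fact 4.2 we may take our input to be a $c$-fold graph $X$ on $N$ vertices.

Run $f$ on $\lceil n(N+1)^2/\mu_1\rceil$ independent uniformly random induced subgraphs with $N_0$ vertices. Accept if the fraction of accepting runs is at least $\mu_1/(4(N+1)^2)$. This circuit has size $2^{O(S)}$. In the null case it accepts with probability at most $0.04$, by Markov's inequality.

In the planted case, fix the planted set. Let $g(X)$ be the acceptance probability of one run, conditioned on its subgraph containing exactly $k_0$ planted vertices. The conditioning event has probability
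$$\frac{\mathbb P\big({\sf Bin}(Bk_0,\frac1B)=k_0\big)\ \mathbb P\big({\sf Bin}(N-Bk_0,\frac1B)=N_0-k_0\big)}{\mathbb P\big({\sf Bin}(N,\frac1B)=N_0\big)}\ge\frac1{(N+1)^2}.$$
We have $\mathbb E g=\mu_1$. It suffices to prove ${\rm Var}\,g=o(\mu_1^2)$. Then $g\ge\mu_1/2$ with probability $1-o(1)$, and a Chernoff bound shows that we accept with probability $1-o(1)$.

The conditioned subgraph can be drawn in two stages. First partition the planted and the unplanted vertices, separately and at random, into groups of size $B$. Then pick one uniform vertex from each group. By convexity it is enough to bound the variance for each fixed partition.

Write the acceptance probability of $f$, with the planted positions fixed, as a function of the remaining uniform bits. Expand it as $\sum_H\hat f(H)\chi_H$, where $H$ ranges over sets of bits. It takes values in $[0,1]$ and has mean $\mu_1$.

Suppose $H$ touches $d$ vertices. Averaging over the picks replaces $\chi_H$ by the average of $B^d$ distinct characters of $X$, and different sets $H$ give different characters. So the variance equals
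$$\sum_{d\ge2}B^{-d}W_d,\qquad\text{where } W_d=\sum_{H\text{ touching }d\text{ vertices}}\hat f(H)^2 .$$

For large $n$ we have $8cCS\le\log^2B$. Since $\sum_dW_d\le1$, the terms with $d>(\log B)/c$ contribute at most $2^{-(\log^2B)/c}\le2^{-8CS}=o(\mu_1^2)$.

For $d\le(\log B)/c$, put $r=B^{1/(cd)}\ge2$. A set that touches $d$ vertices has at most $cd^2/2$ bits, so Lemma 7.2 gives
$$W_d\le r^{cd^2/2}\mu_1^{2-2/r}\le B^{d/2}\,2^{2CS/r}\,\mu_1^2 .$$
Since $r\ge\log r=(\log B)/(cd)$, we have $2CS/r\le\frac d4\log B$. Thus $B^{-d}W_d\le B^{-d/4}\mu_1^2$, and these terms also sum to $o(\mu_1^2)$. ∎

## 5 Notation and Technical Definitions

Logarithms are in base $2$, and $\widetilde O$ hides powers of $\log n$. We write $x_{uv}=1$ if $uv$ is an edge and $x_{uv}=-1$ otherwise.

In ${\sf G}(n,q)$, each pair in $[n]$ is an edge independently with probability $q$. The distribution ${\sf G}(n,q,k)$ then adds all edges inside a uniformly random $k$-set $K$. The distribution $\hat{\sf G}(n,q,p)$ does the same for a set $K$ that contains each vertex independently with probability $p$.

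The *advantage* of a test is its acceptance probability on the planted distribution minus that on the null distribution. Randomized circuits may use biased coins. These can be simulated by fair coins with exponentially small error at polynomial cost.

**Conjecture 5.1** (Planted Clique Conjecture at density $q$, ${\sf PC}(q)$). *Let $\eta>0$ be a constant and $\kappa(N)\le N^{1/2-\eta}$. Every family of randomized circuits of size $N^{O(1)}$ has advantage $o(1)$ in distinguishing ${\sf G}(N,q)$ from ${\sf G}(N,q,\kappa)$.*

**Conjecture 5.2** (quasipolynomial version). *The same holds for circuits of size $N^{o(\log N)}$.*

The assumption of [MAC20], read non-uniformly, is ${\sf PC}(\frac12)$. Conjecture 5.2 says that exhaustive search is optimal up to a constant in the exponent. It strengthens the hypothesis of [MRS21], which asserts this at density $\frac12$ for some clique size $N^{\Omega(1)}$.

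### 5.1 Model of Computation

As in [MAC20], an algorithm reads any entry of the adjacency matrix in unit time. The input is read-only and the output is write-only. Neither counts towards the space, and the clique may be printed in any order.

For lower bounds we use branching programs. A *program with space $S$* is a directed graph with at most $2^S$ nodes and a start node. Each node is of one of three kinds:

- it queries a pair and has one successor for each answer;
- it prints a vertex and has one successor;
- it halts.

Computation between queries is free. An algorithm with $S$ bits of working memory gives such a program, whose nodes are its memory states.

A randomized algorithm is a distribution over programs, and by averaging one of them succeeds at least as often. In particular, a read-only random string is free. If the algorithm instead tosses polynomially many coins as it runs, recording its position in the coin sequence adds $O(\log n)$ bits, which affects none of our conclusions.

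## 6 Algorithms

Let $\gamma$ be a large absolute constant. For $0\le s\le\log L$, put $m_s=\lceil\gamma L^22^{-s}\log n\rceil$ and $\lambda_s=pm_s$. Note that $\gamma\log n\le\lambda_s\le2^{-s}m_s$.

> **Test**$(v,Q)$, where $s=|Q|$ and $v\notin Q$:
>
> 1. Reject if $v$ is not adjacent to all of $Q$.
> 2. Sum $x_{vw}$ over all $w\in[m_s]\setminus(Q\cup\{v\})$ that are adjacent to all of $Q$.
> 3. Accept if the sum is at least $\lambda_s/2$.
>
> **Seed-And-Test**$(t)$:
>
> 1. Run Test$(v,\emptyset)$ for $v=1,2,\dots$ until $t$ vertices have been accepted. Store them as $Q$.
> 2. Print $Q$, and print every $v\notin Q$ that passes Test$(v,Q)$.

**Theorem 3.** *There is a constant $C$ such that the following holds for $k\ge C\sqrt{n\log n}$ and every integer $0\le t\le\log(n/k)$. Seed-And-Test$(t)$ uses space $O((t+1)\log n)$. With probability $1-o(1)$ over ${\sf G}(n,\frac12,k)$, it prints exactly $K$ in time*
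$$\widetilde O\left(n+(n/k)^3+4^{-t}n^3/k^2\right).$$

*Proof.* Take $C^2=2\gamma$, so that $m_s\le n$. The algorithm stores only $Q$ and a constant number of counters.

**Correctness analysis:** Let $s\in\{0,t\}$, and let $Q_s$ consist of the $s$ smallest vertices of $K$. By Chernoff bounds, with probability $1-o(1)$ we have
$$0.9\lambda_s\le|K\cap[m_s]|\le2\lambda_s,$$
and at most $2\cdot2^{-s}m_s$ vertices of $[m_s]\setminus K$ are adjacent to all of $Q_s$. Condition on such a choice of $K$ and of the pairs meeting $Q_s$.

The sum in Test$(v,Q_s)$ then has at most $4\cdot2^{-s}m_s$ terms. Those not inside $K$ are independent uniform signs. By Hoeffding's inequality, their total exceeds $\lambda_s/4$ in absolute value with probability at most
$$2\exp\left(-\frac{\lambda_s^2}{128\cdot2^{-s}m_s}\right)\le2\exp\left(-\frac{\gamma\log n}{128}\right)\le n^{-2}.$$
The terms inside $K$ contribute nothing if $v\notin K$, and at least $0.9\lambda_s-s-1\ge0.8\lambda_s$ if $v\in K$. By a union bound, Test$(\cdot,Q_s)$ accepts exactly the vertices of $K\setminus Q_s$. So the first step finds $Q_t$, and the second prints $K$.

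**Runtime analysis:** With probability $1-o(1)$, the set $Q_t$ lies among the first $O(L\log n)$ vertices and has $O(2^{-t}n+k)=O(2^{-t}n)$ common neighbours. The first step then takes time $\widetilde O(Lm_0)=\widetilde O(L^3)$. The second takes time $\widetilde O(n+2^{-t}n\,m_t)=\widetilde O(n+4^{-t}nL^2)$. ∎

## 7 Auxiliary Lemmas

The first lemma says that a row of $\mathbb W_U$ in which few entries are read can be replaced by an ordinary row.

**Lemma 7.1.** *Let $a\in U$ and $b=2^{|U|}p$, and suppose $Db^2\le\frac1{10}$. Let $E$ be the acceptance event of a randomized adaptive procedure that queries at most $D$ pairs containing $a$. Then*
$$\mathbb W_U(E)\le2^{|U|}\,\mathbb W_{U\setminus\{a\}}(E)+\exp\left(-\frac1{8Db^2}\right).$$

*Proof.* Let $\mathbb W'$ be $\mathbb W_{U\setminus\{a\}}$ conditioned on $a$ being adjacent to all of $U\setminus\{a\}$. The conditioning event has probability at least $2^{1-|U|}$, so $\mathbb W'(E)\le2^{|U|-1}\mathbb W_{U\setminus\{a\}}(E)$.

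The pairs not containing $a$ have the same law under $\mathbb W_U$ and $\mathbb W'$. Condition on them and on the coins of the procedure. Under $\mathbb W'$, the signs $x_{av}$ with $v\notin U$ are independent and uniform. Under $\mathbb W_U$ they are independent with means $b_v$, where
$$0\le b_v\le\frac p{p+(1-p)2^{1-|U|}}\le b .$$
The likelihood ratio of the answers is the following product over the queried vertices $v\notin U$:
$$\prod_v(1+b_vx_{av})\le\exp\Big(Db^2+\sum_vb_v(x_{av}-b_v)\Big).$$
Under $\mathbb W_U$, the sum is a martingale with at most $D$ increments, each confined to an interval of length $2b$. By the Azuma–Hoeffding inequality, it exceeds $\frac12$ with probability at most $\exp(-1/(8Db^2))$. Otherwise the likelihood ratio is at most $e^{0.6}<2$. Hence $\mathbb W_U(E)\le2\,\mathbb W'(E)+\exp(-1/(8Db^2))$. ∎

The second is a standard consequence of hypercontractivity [O'D14, Chapter 9].

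**Lemma 7.2.** *Let $f:\{\pm1\}^m\to[0,1]$ have mean $\mu$. For all $r\ge2$ and $s\ge0$,*
$$\sum_{|H|\le s}\hat f(H)^2\le(r-1)^s\,\|f\|_{r/(r-1)}^2\le r^s\mu^{2-2/r}.$$
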